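# Transferring Causal Effects when the Proxy Affects the Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the causal effect of a treatment in a target domain where only a proxy of a hidden confounder is observed. Treatment, outcome and proxy are observed in several source domains, and the confounder has $k$ states. Iglesias-Alonso, Schur, von Kügelgen and Peters identify this effect when the proxy has no influence on the treatment. We allow the proxy to influence both the treatment and the outcome. First, we derive a closed-form expression for the effect that contains their theorem as a special case. Second, we determine how much must be assumed about the treatment mechanism. Given enough domains and proxy levels, any $k$ non-degenerate analytic constraints on this mechanism identify the effect at almost every model, even if they are known only to come from a countable list. With $k-2$ or fewer constraints, the effect is identified almost nowhere. For a binary treatment with an $r$-parameter propensity model, we obtain a complete answer: $k$ source domains and $k+r$ proxy levels are necessary and sufficient, apart from one explicit class of models that saves one level. We also give an asymptotically normal estimator.

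## 1 Introduction

The effect of a treatment $X$ on an outcome $Y$ is often needed for a population in which neither has been recorded. Data from other populations can help, but a hidden confounder $U$ creates two difficulties. It biases the association between $X$ and $Y$ within each population, and a change in its distribution changes the effect itself. For instance, a hospital may wish to predict the benefit of a therapy from the records of other hospitals, whose patients differ in the unrecorded severity of their disease.

A proxy $W$ of the confounder, such as a test result, can resolve both difficulties. Iglesias-Alonso et al. [1] assume that $(W,X,Y)$ is observed in source domains indexed by $E$ and that $W$ is observed in the target. If $U$ has $k$ states and the matrix $P(W|E,x)$ has rank $k$, they show that the target effect is

$$
q(y|\mathrm{do}(x))=P(y|E,x)\,P(W|E,x)^{\dagger}\,Q(W). \tag{1}
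$$

This result requires $W\perp\!\!\!\perp X\mid U$, so the test result must play no part in the decision to treat. Yet tests are usually ordered to inform that decision. The same concern arises in the application in [1], where the proxy is the price of a hotel and the treatment is its position in a ranking.

In this paper, we add the edge $W\to X$ and determine when the effect can still be transferred.

### 1.1 Related work

**Proxies with exclusion restrictions.** Kuroki and Pearl [2] and Miao et al. [3] identify causal effects from two proxies, one of which is independent of the treatment given the confounder. Formula (1) adapts the matrix argument of [3], and our Thm. 1 builds on the same argument. A single proxy can be enough if its error mechanism is known [2, 4]. We leave that mechanism unknown and unrestricted.

**Proxies under domain shift.** The latent shift model is used for prediction in [5, 6]. Rahiminasab et al. [7] weaken the completeness condition needed for that task. For causal effects, [1] also allows covariates that affect both $X$ and $Y$. It then requires a separate proxy that is independent of $X$ given the confounder and the covariates.

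**Invalid proxies.** Rakshit et al. [8], Yu et al. [9] and Jung [10] tolerate invalid proxies provided that others are valid. Saha et al. [11] let all proxies affect treatment and outcome, but need three of them to be mutually independent given $U$. Having recovered the proxy densities, they identify a treatment model from a linear independence condition on products of densities and features. Our Asm. 2 is a condition of this kind, although Thm. 1 does not recover the latent densities. We work with one proxy, no component of which has to be valid.

**Mixtures and secant spaces.** The source domains are mixtures of the same components with different weights. Henry et al. [12] describe the ambiguity that such data leave, and Kanamori et al. [13] resolve it under marginal independence assumptions. Generic identifiability is a standard notion for latent class models [14].

The geometric idea behind Thm. 2(a) is the generalised trisecant lemma [15, Prop. 2.6]: the span of sufficiently few general points of a variety contains no further point of it. See [16] for reducible varieties, [17] for real varieties and [18] for applications to decomposition problems. We prove the real-analytic version that we need, since probit and similar models are not algebraic. These results concern the uniqueness of components. Our converse statements concern the causal effect, which can be identified even when the components are not. The exceptional class in Thm. 3 is a counterpart of the rational normal scrolls among the varieties of minimal degree (see [17, Thm. 1.2]).

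### 1.2 Overview and main contributions

We describe the model in §2, state the identifiability results in §3 and treat estimation in §4. Proofs are in the appendices. Our contributions are as follows.

- We give a closed-form expression for the target effect when the treatment depends on the confounder, the proxy and the domain (Thm. 1). It needs no genericity assumption. The main theorem of [1] is the case in which the propensities are constant in $w$.
- We locate the threshold for identifiability in terms of the number $c$ of constraints on the treatment mechanism (Thm. 2). Given $k$ domains and $k$ proxy levels, $c\ge k$ suffices and $c\le k-2$ does not. We also show that fewer domains or levels fail at almost every model, where [1] gives a single counterexample to show that its rank condition cannot be dropped.
- For a binary treatment and any given propensity family, we settle the remaining case $c=k-1$. This yields a necessary and sufficient condition for generic identifiability (Thm. 3).

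## 2 Intervention distributions when the treatment depends on the proxy

**Data generating process.** We consider structural causal models with independent noise variables and assignments

$$
\begin{aligned}
E&:=f_E(\varepsilon_E), & U&:=f_U(E,\varepsilon_U), & W&:=f_W(U,\varepsilon_W),\\
X&:=f_X(E,U,W,\varepsilon_X), & Y&:=f_Y(U,W,X,\varepsilon_Y).
\end{aligned} \tag{2}
$$

We call the treatment policy *shared* if $f_X$ does not depend on $E$. The main model of [1] is the case in which $f_X$ depends on neither $E$ nor $W$.

**Domains and support.** There are $k_E$ source domains, and the target arises from an intervention that sets $E$ to $e_T$. Each variable $V$ takes $k_V$ values, and we abbreviate $k:=k_U$. We assume $k,k_X,k_Y\ge2$. As in [1], the joint source distribution has full support. Source and target probabilities are written $p$ and $q$.

**Matrix notation.** Capital letters denote arrays of probabilities, with the conditioning variable indexing the columns. For example, $P(w,x|E)$ is a row vector of length $k_E$. We write

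$$
A:=P(W|U),\qquad C:=P(U|E),\qquad \mathbf q:=Q(U).
$$

Row $w$ of $A$ is $A(w)$, and $\dagger$ denotes the Moore–Penrose inverse.

**Data and estimand.** The observed distributions are $P(W,X,Y|E)$ and $Q(W)$. For fixed $x$ and $y$, the causal effect in the target is

$$
q(y|\mathrm{do}(x))=\sum_{u,w}p(y|u,w,x)\,p(w|u)\,q(u). \tag{3}
$$

Given a class of models with $k$ latent states, the effect is *identified at a model* if every model in the class with the same observed distributions has the same value of (3). The conditions of our positive results imply $k=\operatorname{rank}P(W|E)$. Under them, $k$ can therefore be read off the data, as in [1].

## 3 Identifiability

Formula (1) can fail once $W$ affects $X$. Take two distinct source domains, binary $U,W,X$, and

$$
p(W{=}1|U)=(\tfrac13,\tfrac23),\qquad p(X{=}1|u,w)=\tfrac{1+w}{3},\qquad \mathbf q=(\tfrac12,\tfrac12)^\top.
$$

Then $p(W{=}1|U,X{=}1)=(\frac12,\frac45)$ and $q(W{=}1)=\frac12$. The rank condition holds. However, for $x=1$, formula (1) returns the effect in the first latent state, whereas the true effect is the average over both states.

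Some restriction on the treatment mechanism is unavoidable (Thm. 2(b) with $c=0$). We first consider linear restrictions, which lead to an explicit formula, and then general ones.

### 3.1 A closed-form expression

The idea is to regress $P(w,x|E)$ on products of known functions of $w$ with the observed proxy distributions. This recovers the latent treatment probabilities up to a change of basis, which cancels in (3).

**Assumption 1.** A known linear space $\mathcal H$ of functions of $w$, with basis $h_1,\dots,h_s$, contains $w\mapsto p(x|e,u,w)$ for all $x,e,u$.

**Assumption 2.** With $D_j:=\operatorname{diag}(h_j(w))_w$,

$$
\operatorname{rank}\big[\,D_1P(W|E),\ \dots,\ D_sP(W|E)\,\big]\ \ge\ sk .
$$

Let $B$ be any matrix whose columns form a basis of the column space of $P(W|E)$. Write $B(w)$ for its rows.

**Theorem 1.** *Consider the class of models (2) that satisfy Asm. 1.*

*(a) Under Asm. 2, there is exactly one $k\times k_E$ matrix function $K_x$ with entries in $\mathcal H$ such that*

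$$
P(w,x|E)=B(w)K_x(w)\quad\text{for all }w. \tag{4}
$$

*Its rank at $w$ equals that of $P(U|E,w,x)$, and is always $k$ if the policy is shared. Whenever this rank is $k$ for all $w$, the effect is identified and*

$$
q(y|\mathrm{do}(x))=\sum_w P(w,x,y|E)\,K_x(w)^{\dagger}\,B^{\dagger}\,Q(W). \tag{5}
$$

*(b) Suppose that $k_E=k$, that $C$ and all matrices $P(U|E,w,x')$ are invertible, and that Asm. 2 fails. Then, for almost every outcome mechanism, the effect is not identified.*

**Remark.** In the main model of [1], we may take $s=1$ and $h_1=1$. Asm. 2 and the rank assumption of [1] are then both equivalent to $\operatorname{rank}A=\operatorname{rank}C=k$. The function $K_x$ is constant, and (5) becomes $P(x,y|E)P(W,x|E)^\dagger Q(W)$. This is (1) with unnormalised columns.

If $\mathcal H$ consists of the polynomials of degree less than $s$ in a numerical proxy, Asm. 2 holds for almost all $(A,C)$ as soon as $k_E\ge k$ and $k_W\ge sk$ (Appx. B).

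### 3.2 How many constraints are needed?

Thm. 1 uses $sk$ proxy levels. For a shared policy, far fewer are enough, and the restriction need not be linear.

A *treatment family with $r$ parameters* is a real-analytic map $\beta\mapsto(\pi(x|w;\beta))_{w,x}$ from a non-empty connected open set $\Theta\subseteq\mathbb R^r$ to the strictly positive conditional probability tables. We require two properties:

- **(T1)** Its Jacobian has rank $r$ at some point.
- **(T2)** For each $w$, the vectors $\pi(\cdot|w;\beta)$, $\beta\in\Theta$, span $\mathbb R^{k_X}$.

The first rules out redundant parameters. For a binary treatment, the second says that no propensity is fixed in advance. The number of constraints that the family imposes is

$$
c:=k_W(k_X-1)-r .
$$

**Assumption 3.** The policy is shared. There is a known finite or countable list of treatment families, each with $r$ parameters, such that for every $u$ the table $\pi_u:=(p(x|u,w))_{w,x}$ belongs to one of them.

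The family and its parameter $\beta_u$ are unknown, and both may vary with $u$. The proxy and outcome mechanisms are unrestricted.

Let $a_u$ be column $u$ of $A$, and put $\theta_u:=(a_u,\beta_u)$ and $\theta:=(\theta_1,\dots,\theta_k)$. Once a family has been assigned to each state, a model is given by $\theta$, $C$, $\mathbf q$ and the outcome mechanism. "Almost every" refers to Lebesgue measure on these parameters, for each assignment. The effect is *generically identifiable* if it is identified at almost every model.

The argument rests on the factorisation

$$
P(W,X|E)=FC,\qquad F=[F_1,\dots,F_k]:=P(W,X|U).
$$

If $C$ has rank $k$, the data reveal the space $L:=\operatorname{span}(F_1,\dots,F_k)$. Let $\mathcal V$ be the set of positive distributions of $(W,X)$ whose conditional table belongs to one of the listed families. Every $F_u$ lies in $L\cap\mathcal V$, so the question is whether this set contains anything else. Define

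$$
\mathcal B:=\{\theta:\ L\cap\mathcal V\neq\{F_1,\dots,F_k\}\}.
$$

**Theorem 2.** *Consider the class of models (2) that satisfy Asm. 3.*

*(a) Suppose that $k_E\ge k$, $k_W\ge k$ and $c\ge k$. For almost every $\theta$, every $C$ of rank $k$, every $\mathbf q$ and every outcome mechanism, the observed distributions determine $A$, $C$, $\mathbf q$ and the treatment and outcome probabilities, up to a relabelling of $U$. In particular, the effect is identified.*

*(b) If $k_E<k$, or $k_W<k$, or $c\le k-2$, then at almost every model the effect is not identified.*

*(c) If $k_E,k_W\ge k$ and $c=k-1$, the effect is generically identifiable if and only if $\mathcal B$ is a null set.*

For a binary treatment, the condition in (c) can be made explicit. Write $\pi_w(\beta):=\pi(1|w;\beta)$. We call two proxy levels $w,w'$ *linked* if the functions

$$
1,\quad \pi_w,\quad \pi_{w'},\quad \pi_w\pi_{w'}
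$$

are linearly dependent on $\Theta$. Equivalently, $\pi_{w'}$ is a fixed fractional linear function of $\pi_w$.

**Theorem 3.** *Let $X$ be binary, and let the list in Asm. 3 consist of one family with $r$ parameters. The effect is generically identifiable if and only if $k_E\ge k$ and at least one of the following holds:*

1. *$k_W\ge k+r$;*
2. *there are $k$ pairwise linked proxy levels.*

*The second condition implies $k_W\ge k+r-1$.*

**Remark.** The model of [1] has $r=1$ and $\pi_w(\beta)=\beta$. All levels are linked, which explains why it needs only $k$ of them. The same is true if $\operatorname{logit}\pi_w(\beta)=\beta+o_w$ with known offsets $o_w$.

### 3.3 Examples and extensions of the identifiability results

**Regression models for the treatment.** Let $X$ be binary, let $W$ be numerical, and suppose that

$$
p(X{=}1|u,w)=\sigma(\beta_{u1}+\beta_{u2}w),
$$

where $\sigma$ is the inverse logit, probit or complementary log-log link. By Thm. 2(a), $k$ domains and $k+2$ proxy levels suffice, even if the link is unknown and differs between latent states. The map $\beta\mapsto(\pi_w,\pi_{w'})$ has an open image for $w\ne w'$, so no two levels are linked. By Thm. 3, $k+1$ levels do not suffice, even if the link is known.

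**One unknown tie.** Suppose that, in each latent state, some unknown set of $b$ proxy levels shares a treatment distribution. The table is otherwise arbitrary. This gives a finite list with $c=(b-1)(k_X-1)$, and [1] is the case $b=k_W$. If $k_E,k_W\ge k$ and $k_X>k$, then $b=2$ already gives generic identifiability. Conditional independence across all proxy levels can then be replaced by a tie between one unknown pair of levels.

**General outcomes and continuous proxies.** Thms. 1(a) and 2(a) identify the effect for an arbitrary outcome, since $\{Y=y\}$ can be replaced by any event. Both extend to continuous proxies (Appx. B), and $\mathcal H$ may then be infinite-dimensional. For example, let $W|U=u$ be Gaussian with distinct parameters for distinct $u$, and let $C$ and the matrices $P(U|E,w,x)$ have rank $k$. The effect is then identified for all piecewise polynomial propensities. Their degrees and knots may be unknown and may vary with $(e,u)$.

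## 4 Estimation and inference

We consider the setting of Thm. 2(a) with a single family that is injective and has a Jacobian of rank $r$ everywhere. Each regression model in §3.3 has these properties.

Let $\vartheta$ collect the free parameters, with all probabilities positive. Let $\tau(\vartheta)$ be the effect (3), and let $\Psi(\vartheta)$ list the entries of $P(W,X,Y|E)$ and $Q(W)$. We observe independent i.i.d. samples from the domains, whose shares of the total size $n$ converge to positive limits. The vector $\widehat\Psi_n$ of empirical frequencies then satisfies

$$
\sqrt n\,\big(\widehat\Psi_n-\Psi(\vartheta_0)\big)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma),
$$

where $\vartheta_0$ is the true parameter and $\Sigma$ is block multinomial.

Let $\mathcal K$ be a compact parameter set that is invariant under relabelling of $U$. Let $\widehat\vartheta_n$ be a measurable minimiser of $\|\widehat\Psi_n-\Psi(\vartheta)\|_2$ over $\mathcal K$.

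**Proposition 4.** *For almost every $\vartheta_0$ in the interior of $\mathcal K$, the Jacobian $J:=D\Psi(\vartheta_0)$ has full column rank and*

$$
\sqrt n\,\big(\tau(\widehat\vartheta_n)-q(y|\mathrm{do}(x))\big)\xrightarrow{\mathcal D}\mathcal N(0,\,v^\top\Sigma v),
\qquad v:=(J^\dagger)^\top\nabla\tau(\vartheta_0).
$$

*The plug-in estimator of the variance is consistent.*

When the variance is positive, Wald intervals therefore have pointwise asymptotic coverage.

## 5 Summary and future work

A proxy that influences both treatment and outcome can still be used to transfer a causal effect. Linear restrictions on the treatment mechanism give an explicit formula, even if the policy changes between domains. For a shared policy, the number of constraints decides generic identifiability except at the single value $c=k-1$.

We classified this last case for a binary treatment and one family. For more treatment levels or several families, Thm. 2(c) only reduces it to a geometric condition. Continuous confounders and efficient computation of the estimator also remain open, and we have not studied its finite-sample behaviour.

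## Appendix A. Proofs

Every collection of conditional probability tables for (2) is realised by a structural causal model, so we work with tables. Define the matrix and the row vector

$$
\Gamma_x(w):=\big(p(u|e)\,p(x|e,u,w)\big)_{u,e},\qquad
R_{xy}(w):=\big(p(w|u)\,p(y|u,w,x)\big)_u .
$$

Then $P(W|E)=AC$, $Q(W)=A\mathbf q$, and

$$
\begin{gathered}
P(w,x|E)=A(w)\Gamma_x(w),\qquad P(w,x,y|E)=R_{xy}(w)\Gamma_x(w),\\
q(y|\mathrm{do}(x))=\sum_wR_{xy}(w)\,\mathbf q .
\end{gathered}\tag{6}
$$

Given $A$, choosing an outcome mechanism is the same as choosing positive vectors $R_{xy}(w)$ with $\sum_yR_{xy}(w)=A(w)$. We write $\iota_u$ for the $u$-th unit vector of $\mathbb R^k$.

### A.1 Proof of Thm. 1

**Part (a).** The matrix in Asm. 2 has the same column space as $[D_1B,\dots,D_sB]$. The latter has $s\cdot\operatorname{rank}(AC)\le sk$ columns. Hence $\operatorname{rank}(AC)=k$, and these $sk$ columns are linearly independent.

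The first fact gives $\operatorname{rank}A=\operatorname{rank}C=k$ and $B=AG$ for an invertible $G$. The second shows that (4) has at most one solution with entries in $\mathcal H$. By Asm. 1 and (6),

$$
K_x(w)=G^{-1}\Gamma_x(w)
$$

is such a solution.

The matrices $\Gamma_x(w)$ and $P(U|E,w,x)$ differ by positive row and column scalings, so they have the same rank. For a shared policy, $\Gamma_x(w)$ is a positive row scaling of $C$ and has rank $k$.

If $K_x(w)$ has rank $k$, then $K_x(w)K_x(w)^\dagger=I$. Therefore

$$
P(w,x,y|E)K_x(w)^\dagger=R_{xy}(w)G,
\qquad
B^\dagger Q(W)=B^\dagger BG^{-1}\mathbf q=G^{-1}\mathbf q .
$$

Multiplying and summing over $w$ gives (5). Asm. 2 and the rank of $K_x(w)$ depend only on the observed distributions. Thus (5) also holds for every other model in the class with those distributions.

**Part (b).** Since $C$ is invertible and Asm. 2 fails, the columns of $[D_1A,\dots,D_sA]$ are dependent. So there is a non-zero $g\in\mathcal H^k$ with $A(w)g(w)=0$ for all $w$.

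Choose $w_0$ with $g(w_0)\ne0$, put $\eta:=\Gamma_x(w_0)^{-1}\mathbf q\neq0$, and take $x'\ne x$. Define

$$
\Gamma^t_x(w):=\Gamma_x(w)+t\,g(w)\eta^\top,\qquad
\Gamma^t_{x'}(w):=\Gamma_{x'}(w)-t\,g(w)\eta^\top .
$$

Leave $A$, $C$, $\mathbf q$ and the other treatment levels unchanged. For small $t$, this defines positive treatment probabilities that satisfy Asm. 1.

For $\bar x\in\{x,x'\}$ and every $\bar y$, set

$$
R^t_{\bar x\bar y}(w):=R_{\bar x\bar y}(w)\,\Gamma_{\bar x}(w)\,\Gamma^t_{\bar x}(w)^{-1}.
$$

These vectors are positive for small $t$. They sum over $\bar y$ to $A(w)$, because $A(w)\Gamma_{\bar x}^t(w)=A(w)\Gamma_{\bar x}(w)$. By (6), we have constructed models with the same observed distributions. The derivative of their effect at $t=0$ is

$$
-\sum_w\big(R_{xy}(w)g(w)\big)\big(\eta^\top\Gamma_x(w)^{-1}\mathbf q\big).
$$

This is linear in the outcome probabilities, and the coefficient of $R_{xy}(w_0)$ is $-\|\eta\|^2g(w_0)\ne0$. It is therefore non-zero for almost every outcome mechanism. ∎

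### A.2 Proof of Thm. 2

We use the standard fact that a real-analytic function on a connected open set either vanishes identically or has a null zero set. Applied to minors, it shows that an analytic matrix with rank at least $j$ at one point has rank at least $j$ on an open set of full measure.

The set of models at which the effect is not identified is the projection of a $\sigma$-compact set of pairs of models, so it is Borel. The set $\mathcal B$ is likewise a projection of a $\sigma$-compact set. This justifies the uses of Fubini's theorem below.

Put $N:=k_Wk_X$ and $d:=k_W-1+r$, so that

$$
N=d+1+c.
$$

To a treatment family we associate the map

$$
\phi(a,\beta):=\big(a_w\,\pi(x|w;\beta)\big)_{w,x}\in\mathbb R^N,
$$

where $a$ ranges over the open simplex. Its domain is connected and has dimension $d$. The map from a positive marginal and conditional table to the joint distribution is a diffeomorphism. Hence, by (T1), $D\phi$ has rank $d$ almost everywhere.

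The image of $\phi$ spans $\mathbb R^N$. Indeed, a functional that annihilates it must do so separately for each $w$, and is then zero by (T2). The set $\mathcal V$ is the union of these images over the list.

Fix an assignment of families to states, with maps $\phi_1,\dots,\phi_k$, so that $F_u=\phi_u(\theta_u)$. Let

$$
T_u:=\mathbb RF_u+\operatorname{im}D\phi_u(\theta_u).
$$

The entries of $F_u$ sum to one, and those of any vector in $\operatorname{im}D\phi_u$ sum to zero. So $\dim T_u=1+\operatorname{rank}D\phi_u(\theta_u)$.

**Lemma 5.** *On an open set of $\theta$ of full measure, the following hold for all $u\ne v$:*

1. *$\dim T_u=d+1$ and $\dim(L+T_u)=\min(N,d+k)$;*
2. *$\dim(L+T_u+T_v)\ge\min(N,d+k+1)$;*
3. *$\operatorname{rank}A=\min(k_W,k)$ and $\pi_u(x|\cdot)\ne\pi_v(x|\cdot)$.*

We call such $\theta$ *regular*.

*Proof.* Let $M\subseteq\mathbb R^N$ be a fixed subspace, and consider any state $v$. If $M$ is proper, we can choose $\theta_v$ with $F_v\notin M$, because the image of $\phi_v$ spans $\mathbb R^N$.

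If $M$ has codimension at least two, we can choose $\theta_v$ with

$$
\dim(M+T_v)\ge\dim M+2.
$$

To see this, take independent functionals $\ell_1,\ell_2$ that vanish on $M$, and put $g_i:=\ell_i\circ\phi_v$. The analytic functions $g_1,g_2$ are linearly independent, so $g_2/g_1$ is not constant on any open set where it is defined. Hence $g_1\,\partial g_2-g_2\,\partial g_1\ne0$ at some point, for some partial derivative $\partial$. At that point, $(\ell_1,\ell_2)$ maps $T_v$ onto $\mathbb R^2$, which gives the inequality.

Now choose $\theta_u$ with $\dim T_u=d+1$. For item 1, add the other $k-1$ columns of $F$ one at a time. Each can be chosen to raise the dimension by one, until it reaches $N$. The resulting value $\min(N,d+k)$ is also an upper bound.

For item 2, first add $T_v$, which raises the dimension by at least two or fills the space. Then add the remaining $k-2$ columns. In both cases the bound holds at one point, and hence on an open set of full measure.

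For item 3, the claim about $A$ is immediate. By (T2), each function $\beta\mapsto\pi(x|w;\beta)$ is non-constant. So $\pi_u(x|w)-\pi_v(x|w)$ is a non-zero analytic function of $(\beta_u,\beta_v)$. ∎

**Lemma 6.** *If $c\ge k$, then $\mathcal B$ is a null set.*

*Proof.* The list is countable, so it suffices to exclude additional points in the image of one map $\phi_0$. Suppose that $F\lambda=\phi_0(\zeta)$. Summing entries gives $\sum_u\lambda_u=1$. If $F\lambda$ is none of the $F_u$, then $\lambda$ has at least two non-zero entries.

Consider

$$
\Phi(\theta,\lambda,\zeta):=\sum_u\lambda_u\phi_u(\theta_u)-\phi_0(\zeta)
$$

on the open set where $\theta$ is regular and $\lambda$ has at least two non-zero entries. This set has dimension $kd+k+d$.

If $\lambda_u\lambda_v\ne0$ with $u\neq v$, the image of $D\Phi$ contains $L+T_u+T_v$. Since $N\ge d+k+1$, Lemma 5 gives $\operatorname{rank}D\Phi\ge d+k+1$. Near any zero of $\Phi$, we may thus select $d+k+1$ coordinates of $\Phi$ with independent gradients. Locally, the zero set lies in a smooth manifold of dimension

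$$
(kd+k+d)-(d+k+1)=kd-1.
$$

Countably many such manifolds cover the zero set. Their projections to the $kd$-dimensional space of $\theta$ are null. ∎

**Lemma 7.** *If $\theta\notin\mathcal B$ and $\operatorname{rank}A=\operatorname{rank}C=k$, the observed distributions determine $A$, $C$, $\mathbf q$ and the treatment and outcome probabilities, up to relabelling.*

*Proof.* Let primes denote another model in the class with the same observed distributions. Since $A$ is a margin of $F$, the matrix $F'C'=FC$ has rank $k$. The columns of $F'$ are therefore a basis of $L$. They lie in $\mathcal V$, so $F'=F$ after relabelling.

It follows that $A'=A$, $\pi'_u=\pi_u$ and $C'=C$. In both models,

$$
P(W,X,Y|U)=P(W,X,Y|E)\,C^\dagger,\qquad \mathbf q=A^\dagger Q(W). \qquad ∎
$$

The next lemma turns an additional point of $L\cap\mathcal V$ into a change of the causal effect. Write $\bar F:=P(W,X,Y|U)$.

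**Lemma 8.** *Let $\theta$ be regular, and let $z=F\lambda\in\mathcal V\setminus\{F_1,\dots,F_k\}$ have conditional table $\pi_z$. Choose $j$ with $\lambda_j>0$, and let $G$ be the identity matrix with column $j$ replaced by $\lambda$. Define*

$$
\Delta(\lambda):=\sum_{u,w}\lambda_u\,p(w|u)\Big(\frac{\pi_u(x|w)}{\pi_z(x|w)}-1\Big)\,p(y|u,w,x).
$$

*Then $\Delta(\lambda)\ne0$ for almost every outcome mechanism. If $\bar F\lambda$, $G^{-1}C$ and $G^{-1}\mathbf q$ are entrywise positive, there is a model in the class with the same observed distributions whose effect differs by $(\mathbf q_j/\lambda_j)\Delta(\lambda)$.*

*Proof.* At least two entries of $\lambda$ are non-zero. By Lemma 5, at most one of the vectors $\pi_u(x|\cdot)$ equals $\pi_z(x|\cdot)$. So $\Delta(\lambda)$ is a non-zero linear function of the outcome probabilities.

The columns of $G$, and hence of $G^{-1}$, sum to one. Under the positivity conditions,

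$$
\bar F':=\bar FG,\qquad C':=G^{-1}C,\qquad \mathbf q':=G^{-1}\mathbf q
$$

therefore define a model with a shared policy and the same observed distributions. Its treatment tables are $\pi_z$ and the $\pi_u$ with $u\ne j$, so it satisfies Asm. 3.

Let $m_u:=\sum_w\bar F_u(w,x,y)/\pi_u(x|w)$ be the effect within state $u$. Define $m_z$ in the same way from $\bar F\lambda$ and $\pi_z$. We have $\mathbf q'_j=\mathbf q_j/\lambda_j$ and $\mathbf q'_u=\mathbf q_u-\lambda_u\mathbf q'_j$ for $u\ne j$. The new effect is thus

$$
\sum_u\mathbf q_um_u+\mathbf q'_j\Big(m_z-\sum_u\lambda_um_u\Big),
$$

and the bracket equals $\Delta(\lambda)$. ∎

**Part (a)** follows from Lemmas 5, 6 and 7.

**Part (b).** We may assume that $\mathbf q$ is positive. There are three cases.

*Case $k_E<k$.* Fix $w$ and $y'\ne y$. Almost every $\mathbf q$ lies outside the column space of $\Gamma_x(w)$. There is then a row vector $\xi$ with $\xi\Gamma_x(w)=0$ and $\xi\mathbf q\ne0$. Add $t\xi$ to $R_{xy}(w)$ and subtract it from $R_{xy'}(w)$. For small $t$, this is a valid outcome mechanism. By (6), the observed distributions are unchanged and the effect changes by $t\,\xi\mathbf q$.

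*Case $k_W<k$.* Take $\xi\ne0$ with $A\xi=0$. Its entries sum to zero, because the columns of $A$ sum to one. For small $t$, replacing $\mathbf q$ by $\mathbf q+t\xi$ gives a valid model with the same observed distributions. The effect changes by $t\sum_wR_{xy}(w)\xi$, which is non-zero for $t\neq0$ and almost every outcome mechanism.

*Case $k_W\ge k$ and $c\le k-2$.* Fix a regular $\theta$. Now $N\le d+k-1$, so $L+T_1=\mathbb R^N$ by Lemma 5. The map

$$
(\zeta,\lambda)\mapsto\phi_1(\zeta)-F\lambda
$$

is therefore a submersion at its zero $(\theta_1,\iota_1)$. Near that point, its zero set is a manifold of dimension $d+k-N\ge1$.

Choose zeros $(\zeta^{(i)},\lambda^{(i)})\ne(\theta_1,\iota_1)$ that converge to $(\theta_1,\iota_1)$. Since $\phi_1$ is an immersion at $\theta_1$, it is locally injective, so $\lambda^{(i)}\ne\iota_1$ for large $i$. As $F$ has rank $k$, we may discard finitely many terms and assume that every $F\lambda^{(i)}$ lies in $\mathcal V\setminus\{F_1,\dots,F_k\}$.

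For almost every outcome mechanism, all $\Delta(\lambda^{(i)})$ are non-zero. Because $\lambda^{(i)}\to\iota_1$, the positivity conditions of Lemma 8 hold with $j=1$ for large $i$. Hence the effect is not identified.

In each case, Fubini's theorem gives the claim.

**Part (c).** If $\mathcal B$ is null, apply Lemma 7. Otherwise, for some assignment, the regular points of $\mathcal B$ have positive measure. Fix such a point, and choose $z,\lambda,j,G$ as in Lemma 8.

The vector $\bar F\lambda$ is positive for all outcome mechanisms close to the uniform one, for which its entries are $z(w,x)/k_Y$. The arrays $G^{-1}C$ and $G^{-1}\mathbf q$ are positive whenever the $j$-th entries of $\mathbf q$ and of the columns of $C$ are positive and small enough relative to the other entries. These conditions define a non-empty open set of the remaining parameters.

By Lemma 8, the effect is not identified at almost every point of this set. By Fubini's theorem, identification fails on a set of models of positive measure. ∎

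### A.3 Proof of Thm. 3

Here $c=k_W-r$, and $r\ge1$ by (T2).

**Linked levels are sufficient.** Let $I$ be a set of $k$ pairwise linked levels, fix $w_0\in I$, and put $v_w:=(1,\pi_w)^\top$. For $w\in I\setminus\{w_0\}$, there is a constant non-zero $2\times2$ matrix $Z_w$ with $v_{w_0}^\top Z_wv_w=0$ on $\Theta$.

This matrix is invertible. Otherwise the relation would factor into an affine function of $\pi_{w_0}$ times an affine function of $\pi_w$. By analyticity one factor would vanish identically, contrary to (T2).

Composing $Z_w$ with a quarter turn gives a constant invertible matrix $M_w$ such that

$$
M_wv_w(\beta)=\rho_w(\beta)\,v_{w_0}(\beta),\qquad\rho_w(\beta)\ne0.
$$

Let $M_{w_0}$ be the identity and $\rho_{w_0}=1$. All $\pi_w$ with $w\in I$ are smooth functions of $\pi_{w_0}$, so (T1) gives $r\le k_W-k+1$. This is the last assertion of the theorem.

For $z\in\mathbb R^N$, let $\Lambda z$ be the $k\times2$ matrix whose row $w\in I$ is the transpose of

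$$
M_w\big(z(w,0)+z(w,1),\ z(w,1)\big)^\top.
$$

The map $\Lambda$ is linear, and $\Lambda\phi(a,\beta)=(a_w\rho_w(\beta))_{w\in I}\,v_{w_0}(\beta)^\top$ has rank one. Moreover,

$$
\Lambda(F\lambda)=\tilde A\operatorname{diag}(\lambda)\,V,
$$

where $\tilde A_{wu}=A_{wu}\rho_w(\beta_u)$ and $V$ has rows $v_{w_0}(\beta_u)^\top$.

For almost every $\theta$, the matrix $\tilde A$ is invertible and no two rows of $V$ are proportional. Then $F\lambda\in\mathcal V$ forces $\lambda$ to have a single non-zero entry. So $\mathcal B$ is null, and Lemma 7 gives generic identifiability when $k_E\ge k$.

In view of Thm. 2, it remains to prove the following claim.

**Claim.** *If $k_W=r+k-1$ and $\mathcal B$ is null, there are $k$ pairwise linked levels.*

We will use this observation twice:

$(\ast)$ If $\alpha/(\pi_w-\kappa)+\alpha'/(\pi_{w'}-\kappa')$ is constant on a non-empty open set, for constants with $(\alpha,\alpha')\ne(0,0)$, then $w$ and $w'$ are linked.

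Indeed, clearing denominators gives a non-trivial linear relation among $1,\pi_w,\pi_{w'},\pi_w\pi_{w'}$. It extends to $\Theta$ by analyticity.

*Step 1: an open set of configurations.* For $(\beta_0,\dots,\beta_k)\in\Theta^{k+1}$, put

$$
t_w:=\nabla\pi_w(\beta_0),\qquad
\delta_{wu}:=\pi_w(\beta_u)-\pi_w(\beta_0)\quad(1\le u\le k).
$$

Let $O$ be the open set on which

- the vectors $t_w$ are non-zero and span $\mathbb R^r$;
- for each $w$, the numbers $\delta_{w1},\dots,\delta_{wk}$ are non-zero, distinct and not all of the same sign.

This set is non-empty. By (T1) and (T2), almost every $\beta_0$ has the first property. Choose $\xi$ with $t_w^\top\xi\ne0$ for all $w$. For small $\epsilon>0$, the points $\beta_1=\beta_0-\epsilon\xi$ and $\beta_u=\beta_0+u\epsilon\xi$, $u\ge2$, have the second.

On $\mathbf 1^\perp:=\{b\in\mathbb R^k:\sum_ub_u=0\}$, define

$$
\ell_w(b):=\sum_u\frac{b_u}{\delta_{wu}},\qquad
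S_w:=\{(-\ell_w(b)\,t_w,\ b):b\in\mathbf 1^\perp\}.
$$

Each $\ell_w$ is non-zero, since the $\delta_{wu}$ are distinct. Each $S_w$ is a $(k-1)$-dimensional subspace of $\mathbb R^r\times\mathbf 1^\perp$, which has dimension $k_W$.

*Step 2: at no point of $O$ can one choose linearly independent vectors, one from each $S_w$.* Suppose that one can. Their determinant is then a non-zero polynomial in the vectors $b_w\in\mathbf 1^\perp$ that define them. We may therefore choose each $b_w$ in the non-empty open subset of $\mathbf 1^\perp$ where $b_{wu}$ has the sign of $\delta_{wu}$ for all $u$.

Put $a_{wu}:=b_{wu}/\delta_{wu}>0$, and consider the $k_W$ equations

$$
\sum_u\lambda_ua_{wu}\big(\pi_w(\beta_u)-\pi_w(\zeta)\big)=0. \tag{7}
$$

They hold at $(\zeta,\lambda)=(\beta_0,\mathbf 1)$. Their gradients in $(\zeta,\lambda)$ at that point are the independent vectors $(-\ell_w(b_w)t_w,b_w)$. By the implicit function theorem, (7) has a solution with $\lambda>0$ for all nearby values of $(a_u,\beta_u)_{u=1}^k$.

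Extend $\phi$ linearly in $a$. Then (7) says that

$$
\sum_u\lambda_u\phi(a_u,\beta_u)=\phi\Big(\sum_u\lambda_ua_u,\ \zeta\Big).
$$

Normalising the $a_u$ to sum to one is an open map. We thus obtain a non-empty open set of $\theta$ for which $L\cap\mathcal V$ contains a combination of the $F_u$ with all coefficients positive. This point is none of the $F_u$ if $\operatorname{rank}A=k$, which holds almost everywhere because $k_W\ge k$. So $\mathcal B$ has positive measure, a contradiction.

*Step 3: the case $k\ge3$.* Rado's theorem [19] states that subspaces $S_w$ of a finite-dimensional vector space have linearly independent representatives if and only if $\dim\sum_{w\in I}S_w\ge|I|$ for every set $I$ of indices. By Step 2, each point of $O$ admits a set $I$ with

$$
\dim\sum_{w\in I}S_w<|I|. \tag{8}
$$

For fixed $I$, condition (8) defines a closed subset of $O$. Finitely many such sets cover $O$, so one $I$ satisfies (8) on a non-empty open set $O'\subseteq O$. Since $\dim S_w=k-1$, we have $|I|\ge k$.

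At every point of $O'$, the functionals $\ell_w$, $w\in I$, are proportional. Suppose otherwise. For each $w\in I$, there are then $w'\in I$ and $b\in\mathbf 1^\perp$ with $\ell_{w'}(b)=0\ne\ell_w(b)$. Subtracting the corresponding vectors shows that $(t_w,0)\in S_w+S_{w'}$. The sum of the $S_w$ also projects onto $\mathbf 1^\perp$. Hence

$$
\dim\sum_{w\in I}S_w
\ \ge\ k-1+\dim\operatorname{span}\{t_w:w\in I\}
\ \ge\ k-1+r-(k_W-|I|)=|I|,
$$

which contradicts (8).

Consequently, on $O'$ the ratio

$$
\frac{\ell_w(\iota_3-\iota_1)}{\ell_w(\iota_2-\iota_1)}
=\frac{1/\delta_{w3}-1/\delta_{w1}}{1/\delta_{w2}-1/\delta_{w1}}
$$

is the same for all $w\in I$. Vary $\beta_3$ and hold the other parameters fixed. By $(\ast)$, any two levels in $I$ are linked.

*Step 4: the case $k=2$.* Now $k_W=r+1$. Let $\nu(\beta)$ be the vector of signed maximal minors of the Jacobian of $(\pi_w)_w$. It is analytic. Wherever the Jacobian has rank $r$, it spans the space of linear relations among the gradients $\nabla\pi_w(\beta)$.

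The line $S_w$ is spanned by $(-\gamma_wt_w,\ \iota_1-\iota_2)$, where $\gamma_w:=1/\delta_{w1}-1/\delta_{w2}\ne0$. By Step 2, there is $\mu\ne0$ with $\sum_w\mu_w\gamma_wt_w=0$ and $\sum_w\mu_w=0$. So $(\mu_w\gamma_w)_w$ is a non-zero multiple of $\nu(\beta_0)$. On $O$ we obtain

$$
0=\sum_w\frac{\nu_w(\beta_0)}{\gamma_w}
=\sum_w\frac{\nu_w(\beta_0)\,\delta_{w1}\delta_{w2}}{\pi_w(\beta_2)-\pi_w(\beta_1)}. \tag{9}
$$

By clearing denominators and using analyticity, the last sum vanishes at every point of $\Theta^3$ where it is defined.

Take any $\beta_1$ at which the gradients are non-zero and span $\mathbb R^r$. Choose $\beta_0$ with $\nu(\beta_0)\ne0$ and $\delta_{w1}\ne0$ for all $w$. Set $\beta_2=\beta_1+\epsilon\xi$, multiply the last sum in (9) by $\epsilon$, and let $\epsilon\to0$. This gives

$$
\sum_w\frac{\nu_w(\beta_0)\,\delta_{w1}^2}{\nabla\pi_w(\beta_1)^\top\xi}=0
$$

for every $\xi$ with non-zero denominators.

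Two of the gradients at $\beta_1$ must be proportional. Otherwise, pick $w$ with $\nu_w(\beta_0)\ne0$, and let $\xi$ approach a point at which only the $w$-th denominator vanishes. Exactly one term would be unbounded, which is impossible.

Thus, for almost every $\beta_1$, the vector $\nu(\beta_1)$ is supported on two levels. Some pair $\{w,w'\}$ occurs on a set of positive measure. By analyticity, all other coordinates of $\nu$ vanish identically. On $O$, equation (9) now reads

$$
\nu_w(\beta_0)\,\gamma_{w'}+\nu_{w'}(\beta_0)\,\gamma_w=0 .
$$

Vary $\beta_2$ and apply $(\ast)$ to see that $w$ and $w'$ are linked. This proves the claim and the theorem. ∎

### A.4 Proof of Prop. 4

For almost every $\vartheta_0$, the parameter $\theta$ is regular and lies outside $\mathcal B$, and $\operatorname{rank}C=k$. Fix such a point.

We first show that $J$ is injective. Let dots denote derivatives in a direction belonging to $\ker J$. From $\dot FC+F\dot C=0$ we get $\dot F=-F\dot CC^\dagger$, so $\dot F_u\in L\cap T_u$. By Lemma 5, this intersection has dimension $k+(d+1)-(d+k)=1$, so it equals $\mathbb RF_u$. The entries of $\dot F_u$ sum to zero, hence $\dot F_u=0$.

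It follows that $\dot\theta=0$ and $\dot C=0$. Differentiating $P(W,X,Y|E)=\bar FC$ now shows that $\bar F$, and with it the outcome mechanism, has derivative zero. Finally, $A\dot{\mathbf q}=0$ gives $\dot{\mathbf q}=0$.

By the definition of the estimator,

$$
\|\Psi(\widehat\vartheta_n)-\Psi(\vartheta_0)\|\le2\|\widehat\Psi_n-\Psi(\vartheta_0)\|=O_P(n^{-1/2}).
$$

By Lemma 7 and injectivity of the family, the only preimages of $\Psi(\vartheta_0)$ are the relabellings of $\vartheta_0$. Compactness of $\mathcal K$ therefore gives $\widehat\vartheta_n\to\vartheta_0$ in probability after relabelling, which changes neither $\Psi$ nor $\tau$. Since $J$ is injective, $\widehat\vartheta_n-\vartheta_0=O_P(n^{-1/2})$.

With probability tending to one, $\widehat\vartheta_n$ is an interior point and satisfies

$$
D\Psi(\widehat\vartheta_n)^\top\big(\widehat\Psi_n-\Psi(\widehat\vartheta_n)\big)=0.
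$$

A Taylor expansion yields

$$
\widehat\vartheta_n-\vartheta_0=J^\dagger\big(\widehat\Psi_n-\Psi(\vartheta_0)\big)+o_P(n^{-1/2}).
$$

The delta method gives the limit distribution. The variance is a continuous function of the parameter near $\vartheta_0$ and of the sample shares, so its plug-in estimator is consistent. ∎

## Appendix B. Details and extensions of the theoretical results

**Asm. 2 for polynomials.** Let $k_W\ge sk$, and choose $k$ disjoint sets of $s$ proxy levels. Let the columns of $A$ be the uniform distributions on these sets. After permuting and rescaling its rows and columns, $[D_1A,\dots,D_sA]$ contains a block diagonal matrix with $k$ invertible Vandermonde blocks. The corresponding minor is a polynomial in $A$ that does not vanish identically on the product of simplices. It is therefore non-zero for almost every positive $A$. Asm. 2 then holds for every $C$ of rank $k$.

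**Thm. 1(a) for a continuous proxy.** Let $W$ have positive conditional densities, and let $\mathcal H$ be any linear space of measurable functions. Replace Asm. 2 by the following condition. The densities $p(w|e)$ span a space of dimension $k$, with basis $B(w)=(B_1(w),\dots,B_k(w))$, and

$$
g\in\mathcal H^k,\quad B(w)g(w)=0\ \text{ a.e.}\qquad\Longrightarrow\qquad g=0\ \text{ a.e.} \tag{10}
$$

As before, $B=AG$ for an invertible $G$. By (10), $K_x=G^{-1}\Gamma_x$ is the only solution of (4), up to null sets. The unique vector $\lambda$ with $q(w)=B(w)\lambda$ is $G^{-1}\mathbf q$. If $K_x(w)$ has rank $k$ almost everywhere, the calculation in Appx. A.1 gives

$$
q(y|\mathrm{do}(x))=\int P(w,x,y|E)\,K_x(w)^\dagger\,\lambda\ \mathrm dw .
$$

For the Gaussian example, let $\mathcal H$ consist of all piecewise polynomials with finitely many pieces. Condition (10) does not depend on the basis, so we check it for the densities $p(w|u)$. Suppose that $\sum_ug_u(w)p(w|u)=0$ on an interval where all $g_u$ are polynomials. With these polynomials, the identity extends to $\mathbb R$ by analyticity.

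If some $g_u$ are non-zero, select among them the state with the largest variance, breaking ties by the largest mean. Its term dominates all others as $w\to\infty$, which is a contradiction. So $g$ vanishes on every piece.

**Thm. 2(a) for a continuous proxy.** Consider models with a shared policy whose conditional densities and propensities are positive and continuous in $w$. Select $k_W\ge k$ points, and suppose that Asm. 3 holds at these points with $c\ge k$. Define $a_u$ by normalising the values of $p(\cdot|u)$ at them. Assume that $C$ has rank $k$, and that the resulting $\theta$ is regular and lies outside the null set $\mathcal B$.

Regard the $F_u$ as functions of $(w,x)$. By continuity, any other such model with the same observed distributions satisfies $F'C'=FC$ pointwise. Hence $F'=FG$ for an invertible $G$. After restriction to the selected points and normalisation, each column of $F'$ lies in $L\cap\mathcal V$. Each column of $G$ therefore has exactly one non-zero entry. That entry is one, because densities integrate to one. So $G$ is a permutation matrix, and the remaining quantities are recovered as in Lemma 7.
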